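# Mean-variance portfolio selection with discontinuous prices and random horizon: sharp thresholds for removing the survival assumption

Claude

*Autonomous unpublished manuscript*

Dear editor,

Markowitz [1] posed the mean-variance problem for one period. Li and Ng [2] and Zhou and Li [3] solved its dynamic versions by linear quadratic (LQ) control, and Lim [4,5] admitted random parameters, incompleteness and jumps. Following Blanchet-Scalliet et al. [6], Yu [7] and Lv et al. [8] let the investor leave at a random time $\tau$. Wang and Wu [9] combined a random exit with discontinuous prices; see [10] for regime switching. The main result of [9], its Theorem 4, gives a square-integrable efficient portfolio and the efficient frontier. It assumes that the conditional law of $\tau$ has a bounded density adapted to the Brownian motion, and that the conditional probability of surviving the terminal date $T$ is bounded away from zero.

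However, this survival assumption excludes even an exit time uniform on $[0,T]$. It is what makes the cost uniformly convex, as recent Riccati theory with jumps [11] requires. Zhang et al. [12] represent the value of degenerate Brownian LQ problems, but that value need not be attained. The semimartingale theory [13–15], applied to the stopped market, and the random-horizon results [16,17] impose integrability only up to $\tau$. They do not bound the risk of an investor who stays longer than the model predicts.

This letter determines when the assumption can be removed. For bounded random coefficients and nondegenerate covariance, we compute the infimum of the variance for every adapted nondecreasing exit law, and give conditions for attainment that contain [9, Theorem 4]. The constants in these conditions have a sharp form. For constant coefficients with nonzero diffusion and excess return, the survival assumption can be deleted from that theorem **if and only if**
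$$
(2r-b'\Sigma^{-1}b)\,T\le \frac{\ln (2\beta)}{2\beta-1}.
$$
Here $b'\Sigma^{-1}b$ is the squared Sharpe ratio, $\beta$ is the largest Brownian share of a portfolio's instantaneous variance, and the right side is $1$ at $\beta=1/2$. If the bounded exit density may also react to jumps, the right side becomes $\ln(1+\beta^{-1/2})$.

The new results are Theorems 3, 5 and 6 and the resulting attainment in Theorem 4. Theorems 1 and 2 adapt the dynamic programming method of [13,14], and our process $q$ is the analogue of the opportunity process in [13]. The test-function argument follows the idea of Burkholder's method [18], and one auxiliary estimate uses the exponential device of Kobylanski [19]. Accelerated Brownian clocks appear in earlier LQ counterexamples, such as [20]. All proofs are in Appendix A.

***Formulation.*** Let $\mathbb G=\{\mathcal G_t\}$ satisfy the usual conditions, with $\mathcal G_0$ trivial. Let $W$ be a $d$-dimensional $\mathbb G$-Brownian motion with augmented filtration $\mathbb F$. Let $N_1,\dots,N_n$ be counting processes without common jumps and with intensities $\lambda_j\ge0$. Put $M_j=N_j-\int_0^\cdot\lambda_j\,dt$ and $D=\operatorname{diag}(\lambda_j)$. As in [9], a portfolio $\pi$ of $m$ risky assets generates the wealth
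$$
dx=(rx+\pi'b)\,dt+\pi'\sigma\,dW+\pi'\theta\,dM,\qquad x(0)=x_0. \tag{1}
$$
The following is assumed throughout.

**Assumption 1.**

(i) $r,b,\sigma,\theta,\lambda$ are bounded and $\mathbb G$-predictable.

(ii) $\Sigma=\sigma\sigma'+\theta D\theta'$ is uniformly positive definite.

(iii) Every local martingale is a constant plus stochastic integrals with respect to $W$ and $M$.

We call the market *standard* if $\mathbb G$ is generated by $W$ and $N$, the processes in (i) are $\mathbb F$-predictable, and the $N_j$ are independent Poisson processes given $\mathcal F_T$. This is the setting of [9], and (iii) then holds automatically [5]. Let $\theta^j$ be the $j$-th column of $\theta$, write $|v|_\Sigma^2=v'\Sigma v$, and put
$$
\kappa=2r-b'\Sigma^{-1}b,\qquad 
\beta(t)=\max_{v\ne0}\frac{|\sigma'v|^2}{v'\Sigma v}\in[0,1].
$$
Equivalently, $\beta(t)$ is the largest eigenvalue of $\sigma'\Sigma^{-1}\sigma$.

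An *exit law* is an adapted, nondecreasing, right-continuous process $F$ with $F(0)=0$ and $F(T)=1$. It represents the conditional distribution function of $T\wedge\tau$. Put $G=1-F$ and $\mathbb E_F[X]=\mathbb E\int_{(0,T]}X\,dF$. In [9], $F$ is $\mathbb F$-adapted and satisfies

- **(D)** $F(t)=\int_0^ta(s)\,ds$ for $t<T$, with $a$ bounded;
- **(S)** $G(T-)$ is bounded below by a positive constant.

We assume none of this unless stated.

The admissible class is that of [9]:
$$
\mathcal U=\Big\{\pi\text{ predictable}:\ \mathbb E\int_0^T|\pi|^2dt<\infty\Big\}.
$$
For $\pi\in\mathcal U$ we have $\mathbb E\sup_t x(t)^2<\infty$, so the variance is finite whenever the exit actually occurs. **Problem (MV)** is to minimize $\mathbb E_F[(x-z)^2]$ over $\pi\in\mathcal U$ subject to $\mathbb E_F[x]=z$. A minimizer is an *efficient portfolio*.

We also use the Hilbert space $\mathcal U_F$ of predictable portfolios with $\mathbb E\int_0^TG|\pi|^2dt<\infty$. With $\zeta_k=\inf\{t:G(t)\le1/k\}$, their wealth is defined on
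$$
I=\{G_->0\}=\bigcup_k[0,\zeta_k],
$$
which carries $dF$.

***Feasibility.*** Call $F$ *feasible* if every $z\in\mathbb R$ equals $\mathbb E_F[x]$ for some $\pi\in\mathcal U$. If $Y+F$ has martingale part $\int (Z^Y)'dW+\int (U^Y)'dM$, write
$$
B[Y]=Y_-b+\sigma Z^Y+\theta DU^Y.
$$
The criterion of [9] extends as follows.

**Proposition 1.** Let $\psi(t)=\mathbb E[\int_{(t,T]}e^{\int_t^sr}\,dF(s)\mid\mathcal G_t]$. Then $F$ is feasible if and only if $\mathbb E\int_0^T|B[\psi]|^2dt>0$.

A Lagrange multiplier leads to **Problem (OP)**: for $c\in\mathbb R$, minimize $\mathbb E_F[(x-c)^2]$ over $\mathcal U$.

***Wellposedness of related BSDEs.*** Set
$$
R=P_-\sigma\sigma'+\sum_j\lambda_j(P_-+U_j^P)\theta^j(\theta^j)',\qquad K=R^{-1}B[P],\qquad L=R^{-1}B[H].
$$
Consider the backward stochastic differential equations (BSDEs)
$$
dP=-dF+(K'RK-2rP_-)\,dt+(Z^P)'dW+(U^P)'dM,\qquad C^{-1}G\le P\le CG, \tag{2}
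$$
$$
dH=-dF+(K'RL-rH_-)\,dt+(Z^H)'dW+(U^H)'dM,\qquad |H|\le CG. \tag{3}
$$
Solutions are càdlàg and adapted, satisfy the equations on every $[0,\zeta_k]$, and obey the bounds for some constant $C\ge1$. The bounds contain the terminal conditions. Define $q=P/G$, with $q=1$ where $G=0$.

**Theorem 1.** For every exit law, (2) and (3) have unique solutions, and $C$ can be chosen independently of $F$. Moreover:

(i) Fix $t$ and constants $0<\ell\le1\le Q$. If almost surely $\ell\le\exp\int_t^s\kappa\le Q$ for all $s\ge t$ in $I$, then $\ell\le q(t)\le Q$.

(ii) If the market is standard and $F$ is $\mathbb F$-adapted, then $P$ is $\mathbb F$-adapted and $U^P=0$.

***Solution to Problem (OP).*** Let $\vartheta=\mathbb E\int_I|L|_R^2\,dt$, and define the feedback portfolio
$$
\pi^c=-Kx_-+cL\ \text{ on }I,\qquad \pi^c=0\ \text{ off }I. \tag{4}
$$

**Theorem 2.** For every exit law, $\vartheta<\infty$ and $\pi^c$ is the unique minimizer of $\mathbb E_F[(x-c)^2]$ in $\mathcal U_F$. The minimum equals the infimum over $\mathcal U$, and is
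$$
P(0)x_0^2-2cH(0)x_0+(1-\vartheta)c^2. \tag{5}
$$

Thus Problem (OP) has a solution exactly when $\pi^c\in\mathcal U$. Call $F$ *regular* if this holds for all $(x_0,c)$. Define
$$
Q_1(\beta)=(2\beta)^{1/(2\beta-1)},\quad Q_1(\tfrac12)=e,\qquad 
Q_2(\beta,\ell)=1+\sqrt{1+\ell^2(\beta^{-1}-1)}.
$$
Both are at least $2$ for $\beta\in(0,1]$, and $Q_2(\beta,1)=1+\beta^{-1/2}$.

**Theorem 3.** Let $\beta(t)\le\beta$ for a constant $\beta\in(0,1]$. Suppose $\ell\le q\le Q$ on $\{G\le\varepsilon\}$ for constants $\varepsilon\in(0,1]$ and $0<\ell\le1\le Q$. Assume either

(a) the market is standard, $F$ is $\mathbb F$-adapted, and $Q<Q_1(\beta)$; or

(b) $Q<Q_2(\beta,\ell)$.

Then $F$ is regular, and
$$
\mathbb E\Big[\sup_{t\le T}x(t)^2+\int_0^T|\pi^c|^2dt\Big]\le C(x_0^2+c^2),
$$
where $C$ depends on $F$ only through $\varepsilon,\ell,Q$.

**Corollary 1.** $F$ is regular in each of the following cases.

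(i) (S) holds.

(ii) $F$ is deterministic.

(iii) $\beta(t)\le\beta$, $\ell\le\exp\int_t^s\kappa\le Q$ for all $t\le s$, and (a) or (b) holds.

In particular, every exit law is regular if $\kappa\le0$, or if $2\|r^+\|_\infty T<\ln2$.

***Efficient portfolios and efficient frontier.***

**Theorem 4.** Let $F$ be any feasible exit law. Then $\vartheta>0$, and the infimum in Problem (MV) is
$$
P(0)x_0^2-z^2+\frac{(z-H(0)x_0)^2}{\vartheta}. \tag{6}
$$
If $F$ is regular, in particular under Theorem 3 or Corollary 1, then (4) with $c=c^*:=(z-H(0)x_0)/\vartheta$ is efficient. If $F$ is not regular, then for each $x_0\ne0$ at most one $z$ admits an efficient portfolio.

Corollary 1(i) recovers [9, Theorem 4], with $p=2P$, $h=H/P$ and $\Delta=1-\vartheta-H(0)^2/P(0)$.

We now show that $Q_1(\beta)$ and $1+\beta^{-1/2}$ are true thresholds. For an $\mathbb F$-stopping time $0<S\le T$, let $q^S$ be the process $q$ for $F=\mathbf 1_{[S,T]}$. The number
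$$
\bar Q=\sup_{S,t}\|q^S(t)\|_\infty
$$
depends only on the market and $T$.

**Theorem 5.** Let the market be standard, and let $\beta\in(0,1]$.

(i) If $\beta(t)\le\beta$ and $\bar Q<Q_1(\beta)$, every $\mathbb F$-adapted exit law is regular. If $\beta(t)\ge\beta$ and $\bar Q>Q_1(\beta)$, some $\mathbb F$-adapted exit law is not.

(ii) If $\kappa\ge0$, both statements hold for the class of all exit laws, with $1+\beta^{-1/2}$ in place of $Q_1(\beta)$. In this case $\bar Q=\sup_t\|q^T(t)\|_\infty$.

Theorem 5 does not cover equality. With constant coefficients and bounded densities the answer is complete.

**Theorem 6.** Let the market be standard, with constant $r,b,\sigma,\theta,\lambda$, and with $\sigma\ne0$ and $b\ne0$. Write $\beta=\beta(t)$. Then Problem (MV) has an efficient portfolio for all $(x_0,z)$ and

(i) all feasible $\mathbb F$-adapted exit laws satisfying (D), if and only if $e^{\kappa T}\le Q_1(\beta)$;

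(ii) all feasible exit laws satisfying (D), if and only if $e^{\kappa T}\le1+\beta^{-1/2}$.

Above either threshold, the counterexample can be chosen with $G(T-)>0$ almost surely.

The example in [9] has $2rT=0.2<\ln2$, so every exit law is regular there. For comparison, take one asset with $r=b=0.05$ and $\sigma^2=\lambda\theta^2=0.02$. Then $\kappa=0.0375$ and $\beta=1/2$, and the critical horizons in (i) and (ii) are about $26.7$ and $23.5$. With the same total variance and no price jumps, both are about $18.5$.

## Appendix A. Proofs

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. Constants $C$ may change from line to line. Left limits are often omitted in $dt$ terms, and products with $G$, $P$ or $H$ are zero where $G=0$.

### A.1 An energy identity and proof of Proposition 1

Let $\nu$ be bounded and predictable, put $\rho(s)=\exp\int_t^s\nu$, and let $\eta\in[t,T]$ be a stopping time. For $\pi\in\mathcal U$, the rule $d(GY)=G_-dY-Y\,dF$ gives
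$$
\begin{aligned}
&\mathbb E_t\Big[(G\rho x^2)(\eta)+\int_{(t,\eta]}\rho x^2dF\Big]\\
&\qquad=(Gx^2)(t)+\mathbb E_t\int_t^\eta G\rho\big[(\nu+\kappa)x^2+|\pi+\Sigma^{-1}bx|_\Sigma^2\big]ds.
\end{aligned}\tag{A1}
$$
Taking first $\nu=1-\kappa$, and then $\nu$ a large negative constant, yields
$$
\mathbb E_t\Big[(Gx^2)(\eta)+\int_{(t,\eta]}x^2dF\Big]\asymp (Gx^2)(t)+\mathbb E_t\int_t^\eta G|\pi|^2ds, \tag{A2}
$$
with constants independent of $F$. By truncation, $\mathcal U$ is dense in $\mathcal U_F$. Convergence in $\mathcal U_F$ implies uniform convergence in probability of wealth on each $[0,\zeta_k]$. Hence (A2) extends to $\mathcal U_F$ and to initial values with $\mathbb E(Gx^2)(t)<\infty$. In particular, $\mathbb E_F[(x-c)^2]$ is continuous, strictly convex and coercive on $\mathcal U_F$.

For Proposition 1, note that $\psi+F+\int r\psi\,dt$ is a bounded martingale. Itô's formula for $\psi x$ gives
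$$
\mathbb E_F[x]=\psi(0)x_0+\mathbb E\int_0^T\pi'B[\psi]\,dt.
$$
This affine functional is onto exactly when $B[\psi]\neq0$. ∎

### A.2 Proof of Theorems 1 and 2

*Step 1: completing the square.* Suppose $P,H$ obey the bounds in (2) and (3) and are special semimartingales on each $[0,\zeta_k]$. Jump times of $N_j$ are totally inaccessible, so at these times
$$
P_-+U^P_j=P+\Delta F\in[C^{-1}G_-,CG_-].
$$
The left side is predictable, so the bounds hold $\lambda_j\,dt\,d\mathbf P$-almost everywhere on $I$. We set $U_j^P=0$ on the exceptional set. Thus $R\ge C^{-1}G_-\Sigma$, and similarly $|U_j^H|\le CG_-$. It follows that $K,L$ are pathwise square-integrable on each $[0,\zeta_k]$. The linear equation (1) under (4) therefore has a unique solution on $I$.

Let $A^P,A^H$ be the predictable finite-variation parts of $P+F,H+F$, minus the $dt$ integrals in (2), (3). Put
$$
X=Px^2-2cHx+\int_{(0,\cdot]}(x^2-2cx)\,dF.
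$$
Integration by parts shows that, up to a local martingale on each $[0,\zeta_k]$,
$$
dX=x_-^2dA^P-2cx_-dA^H+\big(|\pi+Kx-cL|_R^2-c^2|L|_R^2\big)dt. \tag{A3}
$$

*Step 2: verification and uniqueness.* Suppose (2) and (3) hold, so that $A^P=A^H=0$. Use $\pi^c$, and take localizing times $\eta\le\zeta_k$ for which also $\pi^c\mathbf 1_{[0,\eta]}\in\mathcal U$. Then
$$
\mathbb EX(\eta)+c^2\,\mathbb E\int_0^\eta|L|_R^2dt=X(0).
$$
Since $X\ge C^{-1}(Gx^2+\int x^2dF)-Cc^2$, (A2) and monotone convergence give
$$
\mathbb E\int_0^TG|\pi^c|^2dt+c^2\vartheta\le C(x_0^2+c^2). \tag{A4}
$$
Also $Px^2-2cHx\ge-CGc^2$, so Fatou's lemma shows that the cost of $\pi^c$ is at most (5).

For $\pi\in\mathcal U$ we have $|X|\le C(c^2+\sup x^2)$. Dominated convergence in (A3) then shows that the cost of $\pi$ is at least (5). Density and strict convexity give Theorem 2, once solutions are known to exist.

Started at time $t$ and conditioned on $\mathcal G_t$, the same argument identifies $P(t)$ and $H(t)$ as coefficients of the conditional value. This proves uniqueness. For $P$ one takes $c=0$, and only (2) on $[t,T]$ is used.

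*Step 3: existence.* Fix $t$. By (A2) and the projection theorem, the problem started at $t$ has a unique minimizer in $\mathcal U_F$. It is characterized by
$$
\mathbb E_t\int_{(t,T]}(x-c)\tilde x\,dF=0
$$
for every wealth $\tilde x$ started from zero at $t$ with a portfolio in $\mathcal U_F$. The conditional form is valid because portfolios can be multiplied by indicators of events in $\mathcal G_t$. The minimizer is therefore $\mathcal G_t$-linear in $(x(t),c)$, and the minimal conditional cost has the form
$$
P(t)x(t)^2-2cH(t)x(t)+c^2\Theta(t).
$$
By (A2) and comparison with $\pi=0$,
$$
C^{-1}G\le P\le CG,\qquad 0\le\Theta\le G,\qquad H^2\le P\Theta.
$$

Pasting portfolios shows that $X+c^2(\Theta+F)$ is a submartingale for every $\pi\in\mathcal U_F$, and a martingale for the optimal one. For $\pi=0$, its mean at $t$ is the least cost among portfolios vanishing on $[0,t]$. This mean is right-continuous, because $\pi\mathbf 1_{(s,T]}\to\pi\mathbf 1_{(t,T]}$ in $\mathcal U_F$ as $s\downarrow t$. Taking $(x_0,c)=(1,0),(0,1),(1,1)$, we obtain càdlàg versions of $P,\Theta,H$ that are bounded semimartingales.

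Let $A^\Theta$ be the predictable finite-variation part of $\Theta+F$ minus $\int|L|_R^2dt$. By (A3), the measure
$$
x_-^2dA^P-2cx_-dA^H+c^2dA^\Theta+|\pi+Kx-cL|_R^2dt \tag{A5}
$$
is nonnegative on $I$ after any starting time, and vanishes for optimal portfolios. By stopping, it is also nonnegative for the feedback (4).

For rational $s$, let $x^s$ be the feedback wealth with $c=0$ and $x^s(s)=1$. It is a stochastic exponential, so $x^s_-\ne0$ on $(s,s^+]\cap I$, where $s^+$ is the next jump time of $N$. These intervals cover $I\setminus\{0\}$. Hence (A5) gives $dA^P\ge0$.

For the optimal portfolio with the same data, both remaining terms of (A5) must now vanish. Its wealth is thus $x^s$, and $A^P=0$.

Finally take $c=1$. The feedback wealth started from $i\in\mathbb Z$ at time $s$ is $ix^s+\tilde x$, with $\tilde x$ independent of $i$. Nonnegativity of (A5) for all $i$ forces $A^H=0$. This proves (2) and (3).

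*Step 4: assertion (i).* Use (A1) with $\nu=-\kappa$, $\eta=T$ and $x(t)=1$. Here $1/Q\le\rho\le1/\ell$ on $I\cap[t,T]$. Every portfolio therefore has $\mathbb E_t\int_{(t,T]} x^2dF\ge\ell G(t)$, while $\pi=-\Sigma^{-1}bx_-$ gives at most $QG(t)$.

*Step 5: assertion (ii).* Take $x(t)=1$ and $c=0$. Minimize only over portfolios predictable for the filtration $\mathbb G^t$ on $[t,T]$ generated by $W$ and $N(\cdot)-N(t)$. The minimizer satisfies the orthogonality relation of Step 3, conditionally on $\mathcal F_t$, against all such portfolios.

In a standard market, $\mathcal G_t$ and $\mathcal G^t_T$ are conditionally independent given $\mathcal F_t$. So the relation also holds conditionally on $\mathcal G_t$. Products of $\mathcal G_t$-measurable indicators with $\mathbb G^t$-predictable portfolios span a dense subspace of $\mathcal U_F$ on $(t,T]$. The restricted minimizer is therefore optimal, and $P(t)$ is $\mathcal F_t$-measurable.

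An $\mathbb F$-adapted càdlàg process jumps only at predictable times, hence never together with $N$. Thus $U^P=0$. ∎

### A.3 Proof of Theorem 3 and Corollary 1

On $I$ put
$$
d\Gamma=\frac{dF}{G_-},\quad \bar R=\frac{R}{G_-},\quad \Lambda=\frac{Z^P}{G_-},\quad \xi=\frac{Z^H}{G_-},\quad q_j=\frac{P_-+U_j^P}{G_-}.
$$
From $dP=G_-dq-q\,dF$ we obtain, on each $[0,\zeta_k]$,
$$
dq=(q-1)\,d\Gamma+f\,dt+\Lambda'dW+\sum_j(q_j-q_-)\,dM_j,\qquad f=|K|_{\bar R}^2-2rq_-. \tag{A6}
$$
Here $|f|\le C(1+|\Lambda|^2)$. The bounded process $g=H/G$, set to $1$ where $G=0$, satisfies an equation of the same form. Its first term is $(g-1)\,d\Gamma$, its Brownian integrand is $\xi$, and its $dt$ coefficient is bounded by $C(1+|\Lambda|)(1+|\xi|)$.

Call $\phi\in C^2$ a *test function* if $(u-1)\phi'(u)\le0$. The continuous part of $\Gamma$ contributes $(q-1)\phi'(q)\,d\Gamma^c\le0$ to $d\phi(q)$. At an atom of $\Gamma$, the value of $q$ without the atom's contribution is $q-(q-1)\Delta\Gamma$. This lies between $1$ and $q$, so the atom cannot increase $\phi(q)$ either. Consequently **all $d\Gamma$ terms can be dropped in upper estimates** of $\phi(q)$, $\phi(q)x^2$ and $\phi(g)$.

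*Step 1: the Brownian integrands.* For large $A$, the test function $-\cosh(A(u-1))$ applied to $q$ has drift at most $C-|\Lambda|^2$. The test function $-(u-1)^2$ applied to $g$ has drift at most $C(1+|\Lambda|^2)-|\xi|^2/2$. Both processes are bounded, so localization gives
$$
\mathbb E\int_I(|\Lambda|^2+|\xi|^2)\,dt\le C. \tag{A7}
$$

*Step 2: the leading drift.* Let $\phi,\phi',\phi''$ be evaluated at $q_-$, and put $\phi_j=\phi(q_j)$. Apart from $d\Gamma$ terms, the drift of $\phi(q)x^2$ is
$$
\begin{aligned}
&x^2\Big[\phi'f+\tfrac12\phi''|\Lambda|^2+\sum_j\lambda_j\big(\phi_j-\phi-(q_j-q)\phi'\big)\Big]
+\phi\big[2rx^2+2x\pi'b+|\sigma'\pi|^2\big]\\
&\quad+2x\phi'\,\pi'\sigma\Lambda+\sum_j\lambda_j\big[\phi_j(\pi'\theta^j)^2+2x(\phi_j-\phi)\pi'\theta^j\big].
\end{aligned}\tag{A8}
$$
Define
$$
K_0=\bar R^{-1}\sigma\Lambda,\quad w=\sigma'K_0,\quad y_j=\lambda_j(K_0'\theta^j)^2,\quad y=\sum_jy_j,\quad v=|w|^2+y.
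$$
Since $w'\Lambda=|K_0|^2_{\bar R}$ and $v=|K_0|_\Sigma^2$,
$$
w'\Lambda=q|w|^2+\sum_jq_jy_j,\qquad |w|^2\le\beta v. \tag{A9}
$$
With $\Upsilon=|x|+|c|(1+|\xi|)$, we have $\pi^c=-K_0x+O(\Upsilon)$ and $f=w'\Lambda+O(1+|\Lambda|)$. Under $\pi^c$, (A8) therefore equals
$$
x^2\mathcal L\phi+O(|x\Lambda|\Upsilon+\Upsilon^2),\qquad 
\mathcal L\phi=\tfrac12\phi''|\Lambda|^2-\phi'\,w'\Lambda+\phi|w|^2+\sum_j\phi_jy_j. \tag{A10}
$$

*Step 3: two test functions.* We find a test function that is positive on $[\ell,Q]$ and satisfies, for some $c_0>0$,
$$
\mathcal L\phi\le-c_0|\Lambda|^2\quad\text{whenever }q_-,q_j\in[\ell,Q]. \tag{A11}
$$

*Case (a).* For $\alpha>0$ let
$$
\phi_\alpha(u)=u\Big(1-\int_1^us^{2\alpha-2}ds\Big). \tag{A12}
$$
Then $\phi_\alpha(1)=1$, $\phi_\alpha'(1)=0$, $\phi_\alpha''=-2\alpha u^{2\alpha-2}$ and $\phi_\alpha-u\phi_\alpha'=u^{2\alpha}$. So $\phi_\alpha$ is a test function on $(0,\infty)$, positive exactly below $Q_1(\alpha)$.

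By Theorem 1(ii), $q_j=q_-$. Hence $w'\Lambda=qv$ and $q^2v=\Lambda'\sigma'\Sigma^{-1}\sigma\Lambda$. It follows that
$$
\mathcal L\phi_\alpha=q^{2\alpha-2}\big(\Lambda'\sigma'\Sigma^{-1}\sigma\Lambda-\alpha|\Lambda|^2\big).
$$
Choose $\alpha>\beta$ with $Q<Q_1(\alpha)$.

*Case (b).* Let
$$
\phi_\alpha(u)=1-\alpha(u-1)^2, \tag{A13}
$$
and put $\chi=\Lambda-qw$. By (A9), $w'\chi=\sum_jq_jy_j$. Therefore
$$
\mathcal L\phi_\alpha=v-\alpha\Big(|\chi+w|^2+\sum_j(q_j-1)^2y_j\Big)=v-\alpha J,
\qquad J=v+|\chi|^2+\sum_jq_j^2y_j.
$$
Let $\gamma=\beta^{-1}-1$. By (A9), $y\ge\gamma|w|^2$ and $y\ge(1-\beta)v$. Since $|w||\chi|\ge\ell y$, we get $|\chi|^2\ge\ell^2\gamma y$; if $w=0$, this holds because $y=0$. Thus
$$
J\ge v+\ell^2(1+\gamma)y\ge(1+\ell^2\gamma)v,\qquad |\Lambda|^2\le(1+Q^2)J.
$$
So (A11) holds for every $\alpha>\alpha_0:=1/(1+\ell^2\gamma)$. The hypothesis says $\alpha_0(Q-1)^2<1$, and $\alpha_0(1-\ell)^2<1$ always holds. Hence $\phi_\alpha>0$ on $[\ell,Q]$ for $\alpha$ close to $\alpha_0$.

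*Step 4: conclusion.* Let $\eta_0=\inf\{t:G(t)\le\varepsilon\}$. By (A4) and the usual estimate for (1),
$$
\mathbb E\Big[x(\eta_0)^2+\int_0^{\eta_0}|\pi^c|^2dt\Big]\le C(x_0^2+c^2).
$$
After $\eta_0$ we have $q_-,q\in[\ell,Q]$. At a jump of $N_j$, $q_j$ is a convex combination of $q$ and $1$, so we may also take $q_j\in[\ell,Q]$. By (A10) and (A11), the drift of $\phi_\alpha(q)x^2$ is at most $-\frac{c_0}2|x\Lambda|^2+C\Upsilon^2$.

For $k>1/\varepsilon$, take localizing times $\eta\in[\eta_0,\zeta_k]$ and put $\eta(t)=(t\vee\eta_0)\wedge\eta$. Positivity of $\phi_\alpha$ and (A7) give
$$
\mathbb E\,x(\eta(t))^2+\mathbb E\int_{\eta_0}^{\eta(t)}|x\Lambda|^2ds
\le C(x_0^2+c^2)+C\int_0^t\mathbb E\,x(\eta(s))^2ds.
$$
Gronwall's lemma bounds the left side by $C(x_0^2+c^2)$, uniformly in $\eta$ and $k$. Since $|\pi^c|\le C(|x\Lambda|+\Upsilon)$, monotone convergence bounds $\mathbb E\int_I|\pi^c|^2dt$. The bound on $\sup x^2$ follows from (1). This proves Theorem 3.

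For Corollary 1(i), take $\varepsilon$ below the constant in (S). Then $\{G\le\varepsilon\}=\{t=T\}$, where $q=1$.

For (ii), let $\zeta$ be the first zero of $G$. Choose $t_0\in[0,\zeta)$ with $\|\kappa\|_\infty(\zeta-t_0)<\ln2$, and put $\varepsilon=G(t_0)/2$. Theorem 1(i) supplies bounds with $Q<2$, so case (b) applies with $\beta=1$.

For (iii), use Theorem 1(i) and $\varepsilon=1$. The last assertion of the corollary follows from (iii), since $\kappa\le2r$. ∎

### A.4 Proof of Theorem 4

If $\pi\in\mathcal U_F$ has mean $z$, Theorem 2 gives, for every $c$,
$$
\mathbb E_F[(x-z)^2]=\mathbb E_F[(x-c)^2]-(z-c)^2\ge P(0)x_0^2-z^2+2c(z-H(0)x_0)-\vartheta c^2.
$$
If $\vartheta=0$, this forces $z=H(0)x_0$, contradicting feasibility. For $c=c^*$ the right side is (6), and equality holds exactly when $\pi=\pi^{c^*}$ in $\mathcal U_F$.

Let $x^c$ be the wealth under $\pi^c$. The function $\tilde c\mapsto\mathbb E_F[(x^c-\tilde c)^2]$ dominates (5) evaluated at $\tilde c$, with equality at $\tilde c=c$. Equating derivatives gives $\mathbb E_F[x^c]=H(0)x_0+\vartheta c$. Thus $\pi^{c^*}$ has mean $z$.

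Approximate $\pi^{c^*}$ in $\mathcal U_F$ by admissible portfolios. By feasibility, their means can be corrected by vanishing multiples of one fixed admissible portfolio. Hence (6) is the infimum over $\mathcal U$, and it is attained exactly when $\pi^{c^*}\in\mathcal U$.

The map $(x_0,z)\mapsto(x_0,c^*)$ is a linear bijection, and $\pi^c$ is linear in $(x_0,c)$. So the pairs $(x_0,z)$ admitting an efficient portfolio form a linear subspace of $\mathbb R^2$. It is proper exactly when $F$ is not regular. ∎

### A.5 Construction of nonregular exit laws

In the next lemma, $Q^*=Q_1(\beta)$ in case (a) and $Q^*=1+\beta^{-1/2}$ in case (b).

**Lemma 1.** Let the market be standard, with $\beta(t)\ge\beta>0$, and let $Q'>Q^*$. There is a constant $\nu_0\ge1$ with the following property.

Let $0<S\le T$ and $T_1$ be $\mathbb F$-stopping times, let $t_0\in[0,T)$, let $\Omega_0\in\mathcal F_{t_0}$ have positive probability, and let $\nu\ge\nu_0$ be $\mathbb F$-predictable. Suppose that on $\Omega_0$:

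- $t_0<T_1<S$, and $q^S\ge Q'$ on $[t_0,T_1]$;
- $\int_{t_0}^t\nu\,ds$ is finite for $t<T_1$ and infinite for $t=T_1$.

Then there is a stopping time $\eta$, with $t_0<\eta<T_1$ on $\Omega_0$, such that
$$
G(t)=\mathbf 1_{\{t<S\}}\exp\Big(-\mathbf 1_{\Omega_0}\int_{t_0}^{(t\vee t_0)\wedge\eta}\nu\,ds\Big) \tag{A14}
$$
defines a nonregular exit law. In case (a) it is $\mathbb F$-adapted.

*Proof.* We run the Riccati equation forward, choosing its noise so that the inequality in (A11) is reversed.

*Step 1: the test function.* Take $\phi_\alpha$ from (A12) or (A13), according to the case. Choose $0<\alpha<\beta$ so that its zero $u_\alpha>1$ is less than $Q'$. For small $\delta>0$ with $u_\alpha+2\delta<Q'$, put
$$
\Phi(u)=\phi_\alpha\big((u-2\delta)\vee1\big).
$$
Write $\hat u=u$ in case (a), and $\hat u=u\wedge(1+\delta)$ in case (b). Let $\mathbf e(t)$ be an $\mathbb F$-predictable unit eigenvector of $\sigma'\Sigma^{-1}\sigma$ for the eigenvalue $\beta(t)$.

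Suppose that $q_j=\hat q$ for all $j$ and that $\Lambda$ is a multiple of $\mathbf e$. Since $\sigma\sigma'\Sigma^{-1}\sigma\mathbf e=\beta(t)\sigma\mathbf e$, we have
$$
K_0=\Sigma^{-1}\sigma\Lambda/\tilde q,\qquad \tilde q=\beta(t)q+(1-\beta(t))\hat q.
$$
Consequently
$$
\mathcal L\Phi=|\Lambda|^2\Big\{\tfrac12\Phi''(q)-\frac{\beta(t)\Phi'(q)}{\tilde q}
+\frac{\beta(t)\big[\beta(t)\Phi(q)+(1-\beta(t))\Phi(\hat q)\big]}{\tilde q^2}\Big\}.
$$
Write $q=u+2\delta$ with $1<u\le u_\alpha$. The expression in braces extends continuously to $(u,\delta,\beta(t))\in[1,u_\alpha]\times[0,1]\times[\beta,1]$. At $\delta=0$ it equals $(\beta(t)-\alpha)u^{2\alpha-2}$ in case (a), and $(\beta(t)-\alpha)/\tilde q^2$ in case (b). By compactness we can fix $\delta,c_0>0$ such that
$$
\mathcal L\Phi\ge c_0|\Lambda|^2\qquad\text{for }1+2\delta<q\le u_\alpha+2\delta. \tag{A15}
$$

*Step 2: the exit law.* The process $q^S$ is bounded by a constant $C_1$ depending only on the market. It is continuous by Theorem 1(ii) and (A6).

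On $\Omega_0$, solve (A6) forward from $q(t_0)=1+\delta$, with
$$
d\Gamma=\nu\,dt,\qquad q_j=\widehat{q_-},\qquad \Lambda=A\sqrt\nu\,(q_--1-\delta)^+\,\mathbf e.
$$
The constant $A$ is chosen in Step 3. The coefficients are locally Lipschitz in $q>0$, with constants of order $\nu$ for the drift, $\sqrt\nu$ for the diffusion and $1$ for the jumps. So there is a unique local solution before $T_1$. Stop it at the first time $\eta$ at which $q\ge q^S$.

Since $f\ge-2\|r\|_\infty q$, we can choose $\nu_0$, independently of $A$, such that
$$
(q-1)\nu+f\ge\delta\nu/4\qquad\text{for }1+\delta/2\le q\le C_1.
$$
At and just below $1+\delta$, the noise vanishes and the drift is positive. Any jump goes down to $1+\delta$. Hence $1+\delta\le q\le C_1$, and the solution exists up to $\eta\wedge T_1$.

The drift bound and the boundedness of $q$ give $\mathbb E[\mathbf 1_{\Omega_0}\int_{t_0}^{\eta\wedge T_1}\nu\,dt]<\infty$. Therefore $\eta<T_1$ on $\Omega_0$. As there are no upward jumps, $q(\eta)=q^S(\eta)\ge Q'$.

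Put $\eta=t_0$ off $\Omega_0$, and continue with $q=q^S$ after $\eta$. With $G$ as in (A14), the process $P=Gq$ solves (2) on $[t_0,T]$. By Step 2 of A.2, it agrees there with the solution in Theorem 1. In case (a) the construction does not involve $N$.

*Step 3: failure of admissibility.* Take $(x_0,c)=(1,0)$, and suppose $\pi^0\in\mathcal U$. On $\Omega_0$, the wealth $x(t_0)$ is nonzero if $N$ has not jumped by $t_0$. That event has positive probability given $\mathcal F_T$, so $\mathbb E[\mathbf 1_{\Omega_0}x(t_0)^2]>0$.

On $\Omega_0$, let $\eta'<\eta$ be the first time after $t_0$ at which $q=u_\alpha+2\delta$. Then $\Phi(q)\ge0$ on $[t_0,\eta']$. Itô's formula applies because $\Phi'$ is Lipschitz on the range of $q$.

Where $q\le1+2\delta$, we have $\Phi(q)=\Phi(q_j)=1$. The drift of $\Phi(q)x^2$ is then that of $x^2$, which is at least $\kappa x^2$.

Where $q>1+2\delta$, we have $|\Lambda|^2\ge A^2\delta^2\nu$. By (A10) and (A15), the full drift, including the $d\Gamma$ term, is at least
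$$
x^2\big[c_0|\Lambda|^2-C(1+|\Lambda|+\nu)\big].
$$
Here $C$ does not depend on $A$, so this is nonnegative once $A$ is large.

Thus $\mathbf 1_{\Omega_0}e^{\|\kappa\|_\infty t}\Phi(q)x^2$ is a local submartingale on $[t_0,\eta']$. It is dominated by the integrable variable $C\sup x^2$, so it is a submartingale. Yet it starts with positive mean and ends at zero. This contradiction shows that $\pi^0\notin\mathcal U$. ∎

### A.6 Proof of Theorem 5

*Regularity in (i).* By Theorem 3(a), it suffices to show $q\le\bar Q$ for $\mathbb F$-adapted $F$.

We may assume (S). Indeed, $F^\epsilon=(1-\epsilon)F+\epsilon\mathbf 1_{\{t=T\}}$ satisfies (S), and its conditional value obeys $P^\epsilon\ge(1-\epsilon)P$. The bound $P^\epsilon\le\bar Q(1-F^\epsilon)$ thus passes to the limit.

Fix $t$. On $\{q(t)>1\}$, let $S$ be the first later time at which $q\le1$, and put $S=T$ elsewhere. For $\pi\in\mathcal U$, (A8) with $\phi(u)=u$ gives $qx^2$ the drift $|\pi+Kx|^2_{\bar R}\ge0$. The remaining term $(q-1)x^2d\Gamma$ is nonnegative before $S$. Hence, on $\{q(t)>1\}$,
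$$
q(t)x(t)^2\le\mathbb E_t\big[(q-(q-1)\Delta\Gamma)(S)\,x(S)^2\big]\le\mathbb E_t[x(S)^2].
$$
Minimizing over $\pi$ gives $q(t)\le q^S(t)\le\bar Q$ there. Elsewhere $q(t)\le1\le\bar Q$.

*Regularity in (ii).* If $\kappa\ge0$, then $x^2$ is a submartingale for every $\pi\in\mathcal U$. For every exit law, therefore,
$$
\mathbb E_t\int_{(t,T]}x^2dF\le G(t)\,\mathbb E_t[x(T)^2].
$$
Together with Theorem 1(i), this gives $1\le q\le q^T$. The formula for $\bar Q$ follows, and Theorem 3(b) applies with $\ell=\varepsilon=1$.

*Nonregularity.* If $\bar Q>Q^*$, choose $S$, $t_0$ and $Q'>Q^*$ such that $\Omega_0=\{q^S(t_0)>Q'\}$ has positive probability. On $\Omega_0$, let $T_1$ be the first later time at which $q^S=Q'$. Since $q^S$ is continuous and $q^S(S)=1$, we have $t_0<T_1<S$. On $[t_0,T_1)$ put
$$
\nu=\nu_0(1+|\Lambda^S|^2)\big(1+(q^S-Q')^{-2}\big),
$$
where $\Lambda^S$ is the Brownian integrand of $q^S$. Its integral is finite before $T_1$.

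By (A6), the absolute drift and the quadratic variation density of $\ln(q^S-Q')$ are at most $C\nu$. This logarithm tends to $-\infty$ at $T_1$, so $\int_{t_0}^{T_1}\nu\,dt=\infty$. Lemma 1 applies. ∎

### A.7 Proof of Theorem 6

Let $Q^*=Q_1(\beta)$ in (i) and $Q^*=1+\beta^{-1/2}$ in (ii).

Suppose $e^{\kappa T}\le Q^*$. If $\kappa\le0$, Corollary 1 gives regularity. If $\kappa>0$, then (D) provides a constant $t_0\in(0,T)$ with $G>1/2$ on $[0,t_0]$. By Theorem 1(i),
$$
1\le q\le e^{\kappa(T-t_0)}<Q^*\qquad\text{on }\{G\le1/2\},
$$
so Theorem 3 gives regularity. In both cases Theorem 4 supplies the efficient portfolios.

Now suppose $e^{\kappa T}>Q^*$, and choose $Q'$ strictly between these numbers. Here $q^T(t)=e^{\kappa(T-t)}$. Take a constant $t_1\in(0,T)$ so small that $q^T(t_1)\ge Q'$ and $1/t_1\ge\nu_0$. Apply Lemma 1 with
$$
S=T,\qquad t_0=0,\qquad \Omega_0=\Omega,\qquad T_1=t_1,\qquad \nu(t)=\frac1{t_1-t}\quad(t<t_1).
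$$
The resulting nonregular exit law is $F(t)=(t\wedge\eta)/t_1$ for $t<T$. It satisfies (D), and $G(T-)=1-\eta/t_1>0$. In (i) it is $\mathbb F$-adapted.

It is also feasible. Indeed, $G(T-)$ is $\mathcal G_{t_1}$-measurable, so the portfolio $b\mathbf 1_{(t_1,T]}$ raises the mean by
$$
\mathbb E[G(T-)]\,|b|^2\int_{t_1}^Te^{r(T-s)}ds>0.
$$
By Theorem 4, for each $x_0\ne0$ an efficient portfolio exists for at most one $z$. ∎
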